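\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rsm}{\texttt{RSM}}
\newcommand{\ram}{\textsf{RAM}}
\newcommand{\lam}{\textsf{LAM}}
\newcommand{\lgam}{\underline{\gamma}}

\title{Near-Optimal Polynomial-Time Bounds for\\ Robust Sequential Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensor scheduling and related tasks require choosing a few elements at each of several steps, while an attacker disables some of them. Tzoumas, Jadbabaie, and Pappas formalized this game as Robust Sequential submodular Maximization (\rsm), and proved the a priori bound $(1-\kappa)^4$ for objectives of curvature $\kappa$. We locate the best bound achievable in polynomial time within a narrow interval, for every curvature and every failure rate $\rho\in(0,1)$, where $\rho$ bounds the fraction of chosen elements removed at a step. We give a deterministic online algorithm that guarantees $1-\kappa\gamma(\rho)-\epsilon$ over any horizon, where $\gamma(\rho)=1/(2-\rho)$ for $\rho\geq 1/2$, and $\gamma(\rho)\le 2/3$ otherwise. We also prove that no algorithm with polynomially many evaluations of the objective, even a randomized one, guarantees a constant above $1-\kappa u/(u+1-e^{-u})$, where $u=\rho/(1-\rho)$. The two losses differ by a factor of at most $1.24$, and of at most $1.1$ when $\rho\geq1/2$. They coincide in the limits $\rho\to0$ and $\rho\to1$.
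\end{abstract}

\section{Introduction}

Many systems must renew a small selection of resources over time, knowing that part of each selection may be lost. Two examples are:
\begin{itemize}
\item \emph{Sensor scheduling:} a network activates a few sensors per step to track a target, and the target jams some of the active ones.
\item \emph{Data collection:} a fusion center polls a few robots per step, and some of the transmissions are blocked.
\end{itemize}
Tzoumas, Jadbabaie, and Pappas~\cite{tjp} model such tasks by the perfect information game
\begin{equation}\label{eq:rsm}
\text{\textbf{\rsm{} problem:}}\qquad
f^\star\triangleq\max_{\substack{A_1\subseteq V_1\\ |A_1|=\alpha_1}}\ \min_{\substack{B_1\subseteq A_1\\ |B_1|\leq\beta_1}}\cdots
\max_{\substack{A_T\subseteq V_T\\ |A_T|=\alpha_T}}\ \min_{\substack{B_T\subseteq A_T\\ |B_T|\leq\beta_T}} f(R_{1:T}).
\end{equation}
Here $V_1,\ldots,V_T$ are disjoint finite sets, $1\le\alpha_t\le|V_t|$, and $R_t\triangleq A_t\setminus B_t$ is the set that survives step $t$.\footnote{We write $X_{1:t}=X_1\cup\cdots\cup X_t$, $f(X\mid Y)=f(X\cup Y)-f(Y)$, $X+v=X\cup\{v\}$, and $X-v=X\setminus\{v\}$. A vector $x$ indexed by elements defines the modular function $x(X)=\sum_{v\in X}x_v$.} The objective $f$ is non-decreasing, has $f(\emptyset)=0$ and $f(v)>0$ for all $v$, and is accessed through evaluations. It is submodular unless we say otherwise.

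The main theorem of~\cite{tjp} concerns an algorithm named \ram. For an objective of curvature $\kappa$, it guarantees the fraction $(1-\kappa)^4$ of $f^\star$ when $T>1$, and $(1-\kappa)(1-e^{-\kappa})/\kappa$ when $T=1$. Whether these bounds are tight is left open there. Both vanish at $\kappa=1$, and neither improves when the attacker is weak. We therefore ask what can be guaranteed in polynomial time given both the curvature and a \emph{failure rate} $\rho\in(0,1)$, meaning that
\[
\beta_t\leq\rho\,\alpha_t\quad\text{for all }t.
\]
Throughout, $u\triangleq\rho/(1-\rho)$.

\textbf{Related work in combinatorial optimization.}
Without failures, the greedy algorithm guarantees $1/2$~\cite{fnw} and, more precisely, $1/(1+\kappa)$~\cite{cc}. Sviridenko et al.~\cite{svw} obtained the optimal $1-\kappa/e-\epsilon$. Most work with failures treats $T=1$. Orlin et al.~\cite{osu} proved $1-1/e-\epsilon$ for constant $\beta_1$, and $0.387$ for $\beta_1=o(\sqrt{\alpha_1})$. Bogunovic et al.~\cite{bmsc} extended the latter bound to $\beta_1=o(\alpha_1/\log^3\alpha_1)$. The bounds of~\cite{bzc} allow a constant failure rate, but vanish with the superadditivity ratio of $f$. Tzoumas et al.~\cite{tgjp} gave curvature bounds for any number of failures, and Corah~\cite{corah} improved their curvature dependence to $1-\kappa$ by selecting the best singletons. For $T>1$, we know of no published improvement on~\cite{tjp}.

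\textbf{Related work in control.}
Curvature bounds against worst-case removals have been used for multi-robot information acquisition~\cite{stp} and for distributed planning~\cite{ztpt}. The latter paper also shows that choosing the best singletons can have a better guarantee than more elaborate rules.

\textbf{Contributions.} Define
\begin{equation}\label{eq:gamma}
\gamma(\rho)\triangleq
\begin{cases}
1/(2-2\rho), & \rho\leq 1/4,\\
2/3, & 1/4\leq\rho\leq1/2,\\
1/(2-\rho), & \rho\geq1/2,
\end{cases}
\qquad\qquad
\lgam(\rho)\triangleq\frac{u}{u+1-e^{-u}}.
\end{equation}
\begin{itemize}
\item \emph{A priori bound.} We introduce \emph{Layered Adaptive Maximization} (\lam). It is deterministic and online, takes polynomial time for fixed $\epsilon$ and $\rho$, and guarantees $1-\kappa\gamma(\rho)-\epsilon$ for every horizon (Theorem~\ref{th:main}). Since $\gamma(\rho)<1$, this exceeds the bounds of~\cite{tjp}, as well as the one-step bound $1-\kappa$, whenever $\kappa>0$ and $\epsilon$ is small.
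\item \emph{Near-optimality.} Polynomially many evaluations cannot guarantee a constant above $1-\kappa\lgam(\rho)$, even for $T=2$ (Theorem~\ref{th:hard}). No complexity assumption is needed.
\item \emph{Tight bound for \ram.} \ram{} itself guarantees $1-\kappa$ for every $T$, and no better bound depends on $\kappa$ alone (Proposition~\ref{prop:ram}).
\end{itemize}

\textbf{Relation to known techniques.}
The split of $f$ into a modular and a submodular part, weighted differently, comes from~\cite{svw}; see also~\cite{feldman}. Our summation over steps follows~\cite{fnw}. The deficiency function below is a form of Edmonds' polymatroid convolution~\cite{edmonds}. For equal demands it amounts to the penalized removal problem that~\cite{tjp} uses to evaluate a selection. Theorem~\ref{th:hard} hides structure behind a symmetric oracle, as in~\cite{msv,vondrak,sf}; exact hiding is combined with a later arrival in~\cite{fzt}, for a different problem. The new ingredients are the layered search, the attack on the optimal defender in Lemma~\ref{lem:attack}, and the two-step hard instance.

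\textbf{Organization of the rest of the paper.}
Section~\ref{sec:alg} describes \lam, Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:con} lists what remains open. The appendices contain the proofs.

\section{An Adaptive Algorithm: \lam}\label{sec:alg}

\lam{} (Algorithm~\ref{alg:lam}) receives $\rho$, an accuracy $\epsilon\in(0,1]$, and an upper bound $\kappa\in[0,1]$ on the curvature of $f$. Thus $f(v\mid X)\geq(1-\kappa)f(v)$ whenever $v\notin X$. Set
\[
\ell(X)\triangleq(1-\kappa)\sum_{v\in X}f(v),\qquad g\triangleq f-\ell,
\]
so that $g$ is non-decreasing and submodular. The parameters of \lam{} are
\[
a\triangleq\begin{cases}1/2,&\rho\leq1/4,\\ \gamma(\rho),&\rho>1/4,\end{cases}
\qquad J\triangleq\left\lceil\frac{16}{\epsilon(1-\rho)}\right\rceil,\qquad \eta\triangleq\frac1J .
\]
At step $t$, the observed failures enter through the function
\[
h(X)\triangleq a\,g(X\mid R_{1:t-1}),\qquad X\subseteq V_t .
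\]

\subsection{Intuitive description}

The worst removal from a large set is hard even to approximate~\cite{sf}. \lam{} therefore does not try to predict it. It seeks a set $A$ and a high \emph{level} $\Theta$ such that \emph{every} $R\subseteq A$ has $\ell(R)+h(R)\geq\Theta|R|$, up to a small error. Equivalently, each element demands the amount $\max\{\Theta-\ell(v),0\}$, and $h$ must cover the total demand of every subset. This can be tested by unconstrained submodular minimization.

Elements with small demands have priority. An element is left out only if it conflicts with elements whose demands are at most about its own. This lets us charge the value that the attacker takes from \lam{} to the elements that an optimal defender would retain.

Exact priorities could make one insertion trigger many removals, and $|A|$ could then jump past $\alpha_t$ as $\Theta$ varies. To prevent this, \lam{} groups the demands into layers, tolerates a small violation in each, and changes $A$ gradually.

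\begin{algorithm}[t]
\caption{Layered adaptive maximization (\lam), step $t$.}\label{alg:lam}
\begin{algorithmic}[1]
\Require $V_t$; $\alpha=\alpha_t$; $\beta=\beta_t$; the observed survivors $R_{1:t-1}$.
\Ensure $A_t$.
\State $\mu\gets$ the $\alpha$-th largest value of $\ell(v)+h(v)$ over $v\in V_t$
\If{$\alpha<J^6$}
 \State \Return an $\alpha$-set $A\subseteq V_t$ maximizing $\min_{R\subseteq A,\,|R|=\alpha-\beta}\,[\ell(R)+h(R)]$\label{line:small}
\EndIf
\If{$\mu=0$}
 \State \Return an $\alpha$-set containing every $v\in V_t$ with $\ell(v)+h(v)>0$\label{line:zero}
\EndIf
\State $A\gets\emptyset$;\quad $\Theta\gets2\mu$
\While{$|A|<\alpha$}
 \If{some element is admissible at some depth}
  \State take the largest such depth, and add to $A$ one element admissible at it \Comment{insertion}
 \Else
  \State $\Theta\gets\Theta/(1+\eta)$ \Comment{descent}
 \EndIf
 \For{$i=1,\ldots,J$} \Comment{trimming}
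  \While{$d(A\cap V^i)>i\eta^3\alpha\Theta$}
   \State remove from $A$ the element of $A\cap(V^i\setminus V^{i-1})$ that lowers $d(A\cap V^i)$ most
  \EndWhile
 \EndFor
\EndWhile
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\subsection{Step-by-step description}

For a level $\Theta>0$, define the \emph{demands}, the \emph{deficiency}, and the nested \emph{layers} by
\[
x_v\triangleq\max\{\Theta-\ell(v),0\},\qquad
d(S)\triangleq\max_{Q\subseteq S}\,[x(Q)-h(Q)],\qquad
V^i\triangleq\{v\in V_t:\ell(v)\geq(1-i\eta)\Theta\},
\]
where $i=0,\ldots,J$. The elements of $V^0$ have zero demand, and $V^J=V_t$. An element $v\in V^j\setminus A$ is \emph{admissible at depth $j$} if
\[
d\big((A\cap V^j)+v\big)=d(A\cap V^j).
\]
In Algorithm~\ref{alg:lam}, these notions refer to the current level.

\paragraph{Simple cases} Budgets below the constant $J^6$ are handled by enumeration. If fewer than $\alpha$ elements have any value, all of them are taken.

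\paragraph{Insertion or descent} Each iteration adds an element at the largest possible depth. If no element is admissible, it lowers the level instead.

\paragraph{Trimming} The iteration then restores the deficiency tolerance of each layer in turn. The loop ends once $\alpha$ elements remain after trimming.

\subsection{Running time}

\begin{proposition}\label{prop:time}
Step $t$ of \lam{} uses $(|V_t|+1)^{O(J^6)}$ arithmetic operations and evaluations of $f$. If $\alpha_t\geq J^6$, it uses $\alpha_t^{O(J)}\,\mathrm{poly}(|V_t|)$ of them. It evaluates $f$ only on subsets of $R_{1:t-1}\cup V_t$.
\end{proposition}

The exponent is independent of $T$, $\alpha_t$, and $\beta_t$, but it is large. \lam{} shows what polynomial time permits; it does not compete with \ram{} in speed.

\section{Suboptimality Guarantees}\label{sec:bounds}

\subsection{Curvature and total curvature}

\begin{definition}[\cite{cc,svw}]
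The \emph{curvature} $\kappa_f$ of a non-decreasing submodular $f$ is the least $\kappa\in[0,1]$ with $f(v\mid X)\geq(1-\kappa)f(v)$ for all $v\notin X$. The \emph{total curvature} $c_f$ of any non-decreasing $f$ is the least $c\in[0,1]$ with $f(v\mid X)\geq(1-c)f(v\mid Y)$ for all $v\notin X\cup Y$.
\end{definition}

\subsection{A priori suboptimality bounds}

\begin{theorem}[A priori bound]\label{th:main}
Let $f$ be submodular with $\kappa_f\leq\kappa$, and let $\beta_t\leq\rho\alpha_t$ for all $t$. For every horizon $T$ and every sequence of removals with $|B_t|\le\beta_t$, the survivors of \lam{} satisfy
\[
\frac{f(R_{1:T})}{f^\star}\geq1-\kappa\,\gamma(\rho)-\epsilon .
\]
\end{theorem}

For example, if at most half of each selection fails, the bound is at least $1-2\kappa/3-\epsilon$.

\begin{remark}[\ram{} has no such bound]
At step $t$, \ram{} takes the $\beta_t$ elements of largest $f(v)$ as \emph{baits}. It then picks $\alpha_t-\beta_t$ other elements greedily for $f(\,\cdot\mid R_{1:t-1})$. Let $T=1$ and $\alpha\geq2\beta$, and consider this coverage function. There are $\beta$ elements covering one common item of value $2$; $\beta$ pairs of elements, where both members of a pair cover that pair's item of value $1$; and $\alpha-2\beta$ elements covering private items of value $1/\alpha$. \ram{} takes one member of each pair, and removing these leaves value at most $3$. Taking all pairs secures $\beta/2$. So the ratio of \ram{} can tend to $0$ at any fixed failure rate.
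\end{remark}

\subsection{Tightness and optimality}

The next result allows randomized algorithms, which may evaluate $f$ on any set, including sets with elements of future steps. As in~\eqref{eq:rsm}, the attacker sees $A_t$ before choosing $B_t$.

\begin{theorem}[Limit on all efficient algorithms]\label{th:hard}
For all $\kappa\in(0,1]$, $\rho\in(0,1)$, and $\epsilon>0$, there is $c>0$ with the following property. Consider an algorithm that evaluates $f$ at most $\exp(cn^{1/3})$ times on instances with $n$ elements. Then there are an instance with $T=2$, $\kappa_f\leq\kappa$, and $\beta_t\leq\rho\alpha_t$, and an attack, such that
\[
\frac{\mathbb E[f(R_{1:2})]}{f^\star}\leq1-\kappa\,\lgam(\rho)+\epsilon .
\]
\end{theorem}

Let $r(\kappa,\rho)$ be the supremum of the bounds that polynomial-time algorithms guarantee over all instances with curvature at most $\kappa$ and failure rate $\rho$.

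\begin{corollary}[Near-optimality]\label{cor:gap}
We have $1-\kappa\gamma(\rho)\leq r(\kappa,\rho)\leq1-\kappa\lgam(\rho)$. Moreover:
\begin{enumerate}
\item $\gamma(\rho)\leq1.24\,\lgam(\rho)$ for all $\rho$, and $\gamma(\rho)\leq1.1\,\lgam(\rho)$ for $\rho\geq1/2$;
\item $r(\kappa,\rho)\to1-\kappa/2$ as $\rho\to0$;
\item $1-\kappa\rho-\kappa(1-\rho)^2\leq r(\kappa,\rho)\leq1-\kappa\rho$ for $\rho\geq1/2$.
\end{enumerate}
\end{corollary}

In particular, for $\kappa>0$ every positive failure rate forces $r(\kappa,\rho)<1-\kappa/2$, whereas the failure-free threshold is $1-\kappa/e$. Table~\ref{tab} gives sample values.

\begin{table}[t]
\centering
\caption{The bound of~\cite{tjp} for $T>1$, and intervals containing $r(\kappa,\rho)$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\kappa$ & $(1-\kappa)^4$ & $\rho=0.1$ & $\rho=0.5$ & $\rho=0.9$\\
\midrule
$0.5$ & $0.0625$ & $[0.722,\,0.744]$ & $[0.666,\,0.694]$ & $[0.545,\,0.550]$\\
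$0.9$ & $0.0001$ & $[0.500,\,0.538]$ & $[0.400,\,0.449]$ & $[0.181,\,0.190]$\\
$1$ & $0$ & $[0.444,\,0.487]$ & $[0.333,\,0.388]$ & $[0.090,\,0.100]$\\
\bottomrule
\end{tabular}
\end{table}

Finally, we return to \ram. Without submodularity, the bounds of~\cite{tjp} are $(1-c_f)^3$ for $T=1$ and $(1-c_f)^5$ for $T>1$. An element-by-element comparison, in the spirit of~\cite{corah,ztpt}, sharpens all four of its bounds.

\begin{proposition}[Bounds for \ram]\label{prop:ram}
For every $T$ and all $\beta_t\leq\alpha_t$, \ram{} guarantees $f(R_{1:T})\geq(1-\kappa_f)f^\star$ if $f$ is submodular, and $f(R_{1:T})\geq(1-c_f)^2f^\star$ if $f$ is only non-decreasing.
\end{proposition}

Letting $\rho\to1$ in Theorem~\ref{th:hard} shows that $1-\kappa_f$ is the best polynomial-time bound that depends on the curvature alone and holds for all horizons. This answers the tightness question of~\cite{tjp} for submodular $f$.

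\section{Conclusion}\label{sec:con}

The failure rate governs how far an efficient defender can go beyond $1-\kappa$ in \rsm. We bounded the best polynomial-time guarantee from both sides, with matching limits at small and large failure rates. The exact value of $r(\kappa,\rho)$ between these limits remains open. It is also open whether the bound of \lam{} can be attained with a running time close to that of \ram.

\section*{Appendix A: Preliminary lemmas}

Fix a step $t$, and write $V=V_t$, $\alpha=\alpha_t$, $\beta=\beta_t$, and $m=\alpha-\beta$. Then $m\geq(1-\rho)\alpha$ and $\beta\leq um$. The function $h$ is non-decreasing and submodular, with $h(\emptyset)=0$.

\begin{lemma}\label{lem:def}
At any level, the following hold.
\begin{enumerate}
\item[(a)] $d$ is supermodular, $d(\emptyset)=0$, and $0\leq d(S+v)-d(S)\leq x_v$.
\item[(b)] The maximum defining $d(S)$ has a unique minimal maximizer $Q(S)$, called a \emph{core}. An element $v\in S$ lies in $Q(S)$ if and only if $d(S)>d(S-v)$. All elements of a core have positive demand, and $Q(S)\subseteq Q(S')$ when $S\subseteq S'$.
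\item[(c)] Let $\bar x$ be the demands at a level $\bar\Theta$, and let $Z$ be a union of cores, each taken at some level at most $\bar\Theta$. Then $h(Z\mid R)\leq\bar x(Z\setminus R)$ for every $R\subseteq V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $E=x-h$ is supermodular. If $Q,Q'$ are maximizers for $S,S'$, then
\[
d(S)+d(S')\leq E(Q\cup Q')+E(Q\cap Q')\leq d(S\cup S')+d(S\cap S').
\]
Also, $E(Q+v)\leq E(Q)+x_v$ because $h$ is non-decreasing. This proves (a).

Taking $S=S'$ above shows that maximizers are closed under intersection. So $Q(S)$ exists, and it contains $v$ exactly when every maximizer does, that is, when $d(S)>d(S-v)$. The rest of (b) now follows from (a).

For (c), let $Q$ be a core for demands $x\leq\bar x$, and let $Y\subseteq V$. Since $E(Q)\geq E(Q\cap Y)$,
\[
h(Q\mid Y)\leq h(Q)-h(Q\cap Y)\leq x(Q\setminus Y)\leq\bar x(Q\setminus Y).
\]
Add the cores to $R$ one at a time, and sum these inequalities.
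\end{proof}

Lemmas~\ref{lem:loop}--\ref{lem:attack} concern the main loop, so they assume $\alpha\geq J^6$ and $\mu>0$.

\begin{lemma}\label{lem:loop}
The main loop has the following properties.
\begin{enumerate}
\item[(a)] Each removal in pass $i$ of the trimming lowers $d(A\cap V^i)$ by more than $\eta^3\Theta$. After trimming, $d(A\cap V^i)\leq i\eta^3\alpha\Theta$ for all $i$; in particular, $d(A)\leq\eta^2\alpha\Theta$.
\item[(b)] After an insertion at depth $j$, trimming removes at most $J^4$ elements, none of them in $V^j$.
\item[(c)] After a descent, trimming removes at most $2\eta\alpha$ elements.
\item[(d)] At all times, $x_v\leq h(v)$ for every $v\in A$.
\item[(e)] The loop terminates. It makes at least one and at most $O(J\log(2\alpha))$ descents, and at most $(\alpha+1)^{J+1}$ insertions per level.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $d(A\cap V^0)=0$. During pass $i$, the tolerance for $i-1$ already holds. If the one for $i$ fails, put $S=A\cap V^i$ and $L=S\setminus V^{i-1}$. Supermodularity gives
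\[
\eta^3\alpha\Theta<d(S)-d(S\setminus L)\leq\sum_{v\in L}[d(S)-d(S-v)].
\]
So $L\neq\emptyset$, and since $|L|\leq\alpha$, some term exceeds $\eta^3\Theta$.

(b) By admissibility and supermodularity, the insertion leaves $d(A\cap V^i)$ unchanged for $i\leq j$. These passes remove nothing. For $i>j$, it raises $d(A\cap V^i)$ by at most $\Theta$. By (a), each such pass removes at most $J^3$ elements.

(c) Let $\Theta$ be the new level, and let $Q$ be the core of $A$ at this level, before trimming. By (a) and Lemma~\ref{lem:def}(b), every removed element lies in $Q$. The elements of $Q$ have positive demand, so their demands at the old level $(1+\eta)\Theta$ were larger by exactly $\eta\Theta$. As $x(Q)-h(Q)\geq0$, the old deficiency of $A$ was at least $\eta\Theta|Q|$. It was at most $\eta^2\alpha(1+\eta)\Theta$, so $|Q|\leq2\eta\alpha$.

(d) When $v$ is inserted, admissibility and supermodularity give $d(\{v\})=0$, that is, $x_v\leq h(v)$. Demands never increase.

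(e) By (d), an element inserted at level $2\mu$ has $\ell(v)+h(v)\geq2\mu$. There are fewer than $\alpha$ such elements, so the loop cannot end at its first level.

Suppose $\Theta\leq\mu/\alpha$ and $|A|<\alpha$. Some $v\notin A$ has $\ell(v)+h(v)\geq\mu$. If $x_v>0$, every $Q\subseteq A+v$ containing $v$ satisfies $x(Q)-h(Q)\leq\alpha\Theta-\ell(v)-h(v)\leq0$. Hence $v$ is admissible at depth $J$. The same holds if $x_v=0$. So no descent occurs from such a level, which bounds the number of descents.

At a fixed level, (b) shows that each iteration strictly increases $(|A\cap V^0|,\ldots,|A\cap V^J|)$ in lexicographic order. This bounds the number of insertions.
\end{proof}

From now on, $A$ is the output, and $\Theta$, $x$, $V^i$ refer to the final level. The preceding level is $\bar\Theta=(1+\eta)\Theta$, with demands $\bar x$ and layers $\bar V^i$. Note that $x_v\leq\bar x_v\leq x_v+\eta\Theta$ and $\bar V^i\subseteq V^i$.

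\begin{lemma}\label{lem:witness}
There is a set $\Gamma\subseteq V$ with $|\Gamma|\leq3\eta\alpha$ such that every $v\in V\setminus A$ lies in a core $Q_v$, at level $\Theta$ or $\bar\Theta$, with
\[
Q_v\subseteq A\cup\Gamma\cup\{v\},\qquad \bar x_w\leq\bar x_v+2\eta\Theta\quad\text{for all }w\in Q_v .
\]
\end{lemma}
\begin{proof}
Consider the last descent and the insertions after it, and assign depth $-1$ to that descent. For $i=0,\ldots,J$, let $I_i$ be the last of these iterations whose depth is less than $i$. Let $\Gamma$ consist of all elements trimmed in $I_0,\ldots,I_J$. By Lemma~\ref{lem:loop}(b,c), $|\Gamma|\leq2\eta\alpha+J^5\leq3\eta\alpha$.

Fix $v\notin A$, and let $i$ be least with $v\in\bar V^i$. Let $A'$ be the current set at the start of $I_i$, and let $A''\supseteq A'$ be the current set just before the trimming in $I_i$. Later iterations have depth at least $i$, so they remove nothing from $V^i$. Hence $A''\cap V^i\subseteq A\cup\Gamma$. We find a core $Q_v\subseteq(A''\cap V^i)+v$ containing $v$ by applying Lemma~\ref{lem:def}(b) in three cases.
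\begin{itemize}
\item If $v\in A''$, then $v$ is trimmed during $I_i$, in a pass $j\leq i$. Its removal lowers the deficiency of a subset of $A''\cap V^j$. Take the core of that subset.
\item If $v\notin A''$ and $I_i$ is an insertion, then $v$ was not admissible at depth $i$, since the largest available depth was less than $i$. Take the core of $(A'\cap V^i)+v$.
\item If $v\notin A''$ and $I_i$ is the descent, then nothing was admissible at level $\bar\Theta$. Take the core of $(A'\cap\bar V^i)+v$ at that level.
\end{itemize}
In each case $Q_v\subseteq V^i$. Every $w\in V^i$ has $\bar x_w\leq\bar\Theta-(1-i\eta)\Theta=(i+1)\eta\Theta$. The minimality of $i$ gives $\bar x_v\geq(i-1)\eta\Theta$, which completes the proof.
\end{proof}

The next lemma constructs a removal from an arbitrary competing selection $O$. A single element of $O$ may recover much of the value that \lam{} lost. We therefore keep elements of large demand only when enough of them are available to pay for that value.

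\begin{lemma}\label{lem:attack}
Let $R\subseteq A$ with $|R|=m$, let $B=A\setminus R$, and let $O\subseteq V$ with $|O|=\alpha$. There are $P\subseteq O$ with $|P|=m$, and $B'\subseteq B$, such that
\begin{align}
\ell(P)+\bar x(P)&\leq\ell(R)+\bar x(R),\label{eq:a}\\
h(P\mid R)&\leq\bar x(P)+\bar x(B')+4\eta\alpha\Theta,\label{eq:b}\\
\bar x(B')&\leq\max\{1,u\}\,\bar x(P)+2\eta\alpha\Theta.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
List $O\setminus B$ as $o_1,\ldots,o_N$ in non-decreasing order of $\bar x$. Here $N=m+|B\setminus O|$. Each $o_i$ lies in $R$ or outside $A$. Put $Q_v=\emptyset$ for $v\in R$, and define
\[
C_i=B\cap(Q_{o_1}\cup\cdots\cup Q_{o_i}),\qquad n_i=|C_i\setminus O|,\qquad n_0=0.
\]
Since $N-n_N\geq m$, there is a least index $s$ with $s-n_s\geq m$. Its minimality gives
\begin{equation}\label{eq:hall}
n_s-n_i<s-i\qquad\text{for }0\leq i<s .
\end{equation}
Set $B'=C_s$. For $b\in B'$, let $j(b)$ be the first index with $b\in Q_{o_{j(b)}}$. Define the weights
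\[
y_{o_i}=\bar x_{o_i},\qquad y_b=\min\{\bar x_b,\bar x_{o_{j(b)}}\}.
\]
Let $U=\{o_1,\ldots,o_s\}\cup(B'\cap O)$, a subset of $O$ with at least $m$ elements. Let $P$ consist of the $m$ elements of $U$ of largest weight, breaking ties in favor of the $o_i$.

If $b\in P\cap B$, then $o_{j(b)}\in P\setminus A$, by the choice of weights and ties. Consequently, $Z=\bigcup_{v\in P\setminus A}Q_v$ satisfies
\[
P\setminus R\ \subseteq\ Z\setminus R\ \subseteq\ P\cup B'\cup\Gamma .
\]
Lemma~\ref{lem:def}(c) now gives~\eqref{eq:b}, because $\bar x(\Gamma)\leq3\eta\alpha\bar\Theta\leq4\eta\alpha\Theta$.

Each $v\in P\setminus R$ lies in a core, so $\bar x_v>0$ and $\ell(v)+\bar x_v=\bar\Theta$. Each $v\in R\setminus P$ has $\ell(v)+\bar x_v\geq\bar\Theta$. As $|P|=|R|$, this proves~\eqref{eq:a}.

For~\eqref{eq:c}, order $B'\setminus O$ by non-increasing $j(b)$. By~\eqref{eq:hall}, it has fewer than $s$ elements, and its $k$-th element has $j(b)\leq s-k+1$. Map this element to $o_{s-k+1}$, and map each element of $B'\cap O$ to itself. This is an injection of $B'$ into $U$ that does not decrease weights. Since $|B'|\leq\beta$ and $P$ holds the $m$ largest weights of $U$,
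\[
y(B')\leq\max\{1,\beta/m\}\,y(P)\leq\max\{1,u\}\,\bar x(P).
\]
Finally, $\bar x_b\leq y_b+2\eta\Theta$ for $b\in B'$, by Lemma~\ref{lem:witness}.
\end{proof}

Define
\[
\lambda\triangleq\frac{a}{1-a}=\begin{cases}1,&\rho\leq1/4,\\ 1+\max\{1,u\},&\rho>1/4,\end{cases}
\qquad
\xi\triangleq\begin{cases}u\kappa/(2-\kappa),&\rho\leq1/4,\\ 0,&\rho>1/4.\end{cases}
\]

\begin{lemma}\label{lem:step}
Let $A$ be the output of any branch of Algorithm~\ref{alg:lam}. For every $R\subseteq A$ with $|R|\geq m$ and every $O\subseteq V$ with $|O|=\alpha$, there is $P\subseteq O$ with $|P|=m$ and
\begin{equation}\label{eq:step}
\ell(P)+\frac1\lambda\,h(P\mid R)\leq(1+\xi+\epsilon)\,[\ell(R)+h(R)].
\end{equation}
\end{lemma}
\begin{proof}
Shrinking $R$ can only raise the left side and lower the right side, so assume $|R|=m$. Put $B=A\setminus R$ and $F=\ell(R)+h(R)$.

If $A$ comes from line~\ref{line:small}, let $P$ minimize $\ell+h$ among the $m$-subsets of $O$. The left side of~\eqref{eq:step} is at most $\ell(P)+h(P)\leq F$. If $A$ comes from line~\ref{line:zero}, take any $m$-set $P\subseteq O\setminus B$. The elements of $P\setminus R$ have $\ell(v)=h(v)=0$, so the left side is at most $\ell(R)$.

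Otherwise, take $P$ and $B'$ from Lemma~\ref{lem:attack}. Write $K=\alpha\Theta$ and $W=\ell(R)+\bar x(R)$. Lemma~\ref{lem:loop}(a) gives $x(R)\leq h(R)+\eta^2K$, and therefore
\begin{equation}\label{eq:W}
(1-\rho)K\leq m\Theta\leq W\leq F+2\eta K .
\end{equation}
Since $\eta\leq\epsilon(1-\rho)/16$, it follows that $F\geq(1-\rho)K/2$ and $8\eta K\leq\epsilon F$.

If $\rho>1/4$, then~\eqref{eq:b} and~\eqref{eq:c} give $h(P\mid R)\leq\lambda\bar x(P)+6\eta K$. By~\eqref{eq:a} and~\eqref{eq:W}, the left side of~\eqref{eq:step} is at most $W+6\eta K\leq F+8\eta K$, as required.

If $\rho\leq1/4$, then Lemma~\ref{lem:loop}(d) gives $x_b\leq h(b)\leq\kappa f(b)/2$ for $b\in B$. When $x_b>0$ we also have $\Theta=x_b+(1-\kappa)f(b)$. Hence $x_b\leq\kappa\Theta/(2-\kappa)$, and
\[
\bar x(B')\leq\xi m\Theta+\eta K\leq\xi W+\eta K .
\]
By~\eqref{eq:a}, \eqref{eq:b}, \eqref{eq:W}, and $\xi\leq1/3$, the left side of~\eqref{eq:step} is at most $(1+\xi)W+5\eta K\leq(1+\xi)F+8\eta K$.
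\end{proof}

\section*{Appendix B: Proof of Proposition~\ref{prop:time}}

Line~\ref{line:small} examines at most $(2|V_t|)^{J^6}$ pairs $(A,R)$. The main loop has $\alpha_t^{O(J)}$ iterations, by Lemma~\ref{lem:loop}(e). Each iteration computes polynomially many values of $d$. Each value is an unconstrained minimization of the submodular function $h-x$, which takes strongly polynomial time~\cite{schrijver}. The last claim follows from the definitions of $\ell$ and $h$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{th:main}}

Fix a complete play of \lam, with survivors $R_1,\ldots,R_T$. We construct a second play, against an optimal defender. When that defender selects $O_t$, apply Lemma~\ref{lem:step} to step $t$ of the first play, with $R=R_t$ and $O=O_t$. Let $P_t$ be the resulting set, and remove $O_t\setminus P_t$. Each such removal has size $\beta_t$, so $f(P_{1:T})\geq f^\star$.

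By the definitions of $h$ and $\lambda$, inequality~\eqref{eq:step} reads
\[
\ell(P_t)+(1-a)\,g(P_t\mid R_{1:t})\leq(1+\xi+\epsilon)\,[\ell(R_t)+a\,g(R_t\mid R_{1:t-1})].
\]
Monotonicity and submodularity give $g(P_{1:T})\leq g(R_{1:T})+\sum_tg(P_t\mid R_{1:t})$. Summing over $t$, we obtain
\begin{align*}
\ell(P_{1:T})+(1-a)g(P_{1:T})&\leq(1-a)g(R_{1:T})+(1+\xi+\epsilon)\,[\ell(R_{1:T})+a\,g(R_{1:T})]\\
&\leq(1+\xi+\epsilon)f(R_{1:T}).
\end{align*}
By subadditivity, $\ell\geq(1-\kappa)f$. Thus $\ell+(1-a)g=a\ell+(1-a)f\geq(1-\kappa a)f$, and
\[
\frac{f(R_{1:T})}{f^\star}\geq\frac{1-\kappa a}{1+\xi+\epsilon}\geq(1-\kappa a)(1-\xi)-\epsilon .
\]
For $\rho>1/4$, the product on the right is $1-\kappa\gamma(\rho)$. For $\rho\leq1/4$, it is $1-\kappa(1+u)/2$, which again equals $1-\kappa\gamma(\rho)$. \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem~\ref{th:hard}}

The first step hides \emph{weak} elements, which overlap heavily with each other, and rare \emph{special} elements, which barely overlap. The attacker leaves the algorithm only weak elements. At the second step, it leaves elements that duplicate those survivors, but that remain useful alongside special elements. The notation of this appendix is independent of Appendices A--C.

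Fix $q\in(0,\rho)$ and a small $\eta>0$, and let $p=1-q$. For a large integer $k$, set
\[
\alpha_1=k,\qquad \beta_1=\lfloor\rho k\rfloor,\qquad m=k-\beta_1,\qquad \delta=\eta m .
\]
Define
\[
\phi(s)=\frac mq\big(1-e^{-qs/m}\big)\quad(s\in\mathbb R),\qquad
\theta=\frac{p\,\phi(m/p)}{m}=\frac pq\big(1-e^{-q/p}\big)\leq1 .
\]
Asymptotic notation refers to $k\to\infty$, with $\rho$, $q$, and $\eta$ fixed.

\paragraph*{A function of three counts}
For $x,y\geq0$, let
\[
G(x,y)=\max_{|r|\leq\delta}\left[p\,\phi\Big(\frac{x+r}{p}\Big)+q\,\phi\Big(\frac{y-r}{q}\Big)\right].
\]
By strict concavity, the maximizer is the point of $[-\delta,\delta]$ nearest to $py-qx$. Hence
\begin{equation}\label{eq:flat}
G(x,y)=\phi(x+y)\qquad\text{if }|py-qx|\leq\delta .
\end{equation}
Moreover, $\partial_xG=\phi'(s_1)$ and $\partial_yG=\phi'(s_2)$, where $s_1$ and $s_2$ are the points nearest to $x+y$ in $[\frac{x-\delta}p,\frac{x+\delta}p]$ and $[\frac{y-\delta}q,\frac{y+\delta}q]$, respectively. Both points are non-negative and non-decreasing in $x$ and $y$. So both partial derivatives lie in $[0,1]$ and are non-increasing in both variables.

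We have $G(x,\infty)=p\,\phi((x+\delta)/p)+m$. The function
\[
D(x,y)=G(x,\infty)-G(x,y)=\int_y^\infty\partial_yG(x,s)\,ds
\]
is non-increasing in both variables. Since $e^{-\eta-y/m}\leq\partial_yG\leq e^{\eta-y/m}$,
\begin{equation}\label{eq:D}
e^{-2\eta}D(x,y)/m\leq\partial_yG(x,y).
\end{equation}
For $z\geq0$, put $y'=y+\min\{z,\delta\}$ and $\sigma(z)=\min\{1,\,e^{-2\eta}\max\{z-\delta,0\}/m\}$, and define
\[
H(x,y,z)=(1-\sigma(z))\,G(x,y')+\sigma(z)\,G(x,\infty).
\]
The right partial derivatives of $H$ lie in $[0,1]$ and are non-increasing in all three variables. For $\partial_xH$, this follows from $\partial_xG(x,\infty)\leq\partial_xG(x,y')$. For $\partial_yH=(1-\sigma)\partial_yG(x,y')$, it is immediate. Finally, $\partial_zH$ equals $\partial_yG(x,y+z)$ for $z<\delta$, then $e^{-2\eta}D(x,y+\delta)/m$ until $\sigma$ reaches $1$, and then $0$. By~\eqref{eq:D}, it does not increase at $z=\delta$.

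\paragraph*{The random instance}
Let $|V_1|=k^2$. Label each element of $V_1$ independently as weak, ordinary, or special, with probabilities $p$, $q-2/k$, and $2/k$. If $S\subseteq V_1$ has $x$ weak, $y$ ordinary, and $z$ special elements, set $g_1(S)=H(x,y,z)$. By the above, $g_1$ is non-decreasing and submodular, with $g_1(\emptyset)=0$ and marginals at most $1$.

Let $V_2=U\cup Z$, where $U$ and $Z$ are disjoint, $|U|=k^3$, and $|Z|=\lceil k^3/\rho\rceil$. Set $\alpha_2=|V_2|$ and $\beta_2=k^3-m\leq\rho\alpha_2$. The defender must thus select all of $V_2$. Let $\pi:V_1\to U$ be a uniformly random injection, independent of the labels. For $S\subseteq V_1$ and $C\subseteq U$, define
\begin{equation}\label{eq:g2}
g_2(S\cup C)=\min_Y\big[g_1(S\cup Y)+\theta(|C|-|Y|)+\min\{|Y|,\delta\}\big],
\end{equation}
where $Y$ ranges over the sets of weak elements with $\pi(Y)\subseteq C$.

To see that $g_2$ is submodular, take minimizers $Y,Y'$ for two arguments, and use $Y\cup Y'$ for their union and $Y\cap Y'$ for their intersection. Each of the three terms obeys the submodular inequality; for the first, use $(S\cap S')\cup(Y\cap Y')\subseteq(S\cup Y)\cap(S'\cup Y')$. Clearly $g_2$ is non-decreasing in $S$. It is non-decreasing in $C$ as well: deleting an element from $C$, and its preimage from $Y$ if present, does not increase the bracket.

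Let $w$ be modular, with weight $1+\eta$ on $V_1$ and $\theta+\eta$ on $U$. For $X\subseteq V_1\cup U$ and $Z'\subseteq Z$, set
\[
g_3(X)=\min\{2m,\ g_2(X)+\eta|X|\},\qquad
f(X\cup Z')=\kappa\,g_3(X)+(1-\kappa)\,w(X)+|Z'|/|Z| .
\]
Truncation preserves monotone submodularity, and $0<g_3(v)\leq w_v$. So $f$ is non-decreasing and submodular, with positive singletons. Every marginal of $v\in V_1\cup U$ is at least $(1-\kappa)w_v\geq(1-\kappa)f(v)$, and $Z$ contributes modularly. Hence $\kappa_f\leq\kappa$.

\paragraph*{The optimal value}
With probability $1-o(1)$, there are at least $k$ special elements. Suppose so, and select $k$ of them. Whatever the attack, a set $P$ of $m$ special elements and a set $C$ of $m$ elements of $U$ survive. If $Y$ consists of $j\leq m$ weak elements, then the concavity of $\phi$ gives
\[
g_1(P\cup Y)\geq\sigma(m)\,G(j,\infty)\geq\sigma(m)(\theta j+m).
\]
Since $\sigma(m)=e^{-2\eta}(1-\eta)\geq1-3\eta$, we get $g_3(P\cup C)\geq(1-3\eta)(1+\theta)m$. Also $w(P\cup C)\geq(1+\theta)m$. Thus
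\begin{equation}\label{eq:opt}
f^\star\geq(1-3\eta)(1+\theta)m .
\end{equation}

\paragraph*{The labels stay hidden}
Let $f_0$ be defined as $f$, with $g_2(S\cup C)$ replaced by $\phi(|S|)+\theta|C|$. It depends neither on the labels nor on $\pi$. Fix a query $S\cup C\cup Z'$. If $|S|+|C|\geq2m/\eta$, both functions are truncated, and they agree. Otherwise, they agree whenever
\[
\big|x-p|S|\big|\leq\delta,\qquad z\leq\delta,\qquad |C\cap\pi(V_1)|\leq\delta .
\]
Indeed, the first two conditions give $g_1(S)=\phi(|S|)$ by~\eqref{eq:flat}. The third makes $Y=\emptyset$ optimal in~\eqref{eq:g2}, because $\theta\leq1$.

The counts $x$ and $z$ are binomial, and $|C\cap\pi(V_1)|$ is hypergeometric. Each involves at most $2m/\eta$ draws. The first has mean $p|S|$, and the other two have mean at most $4/\eta$. For $N$ draws, with or without replacement, a deviation of $s$ from the mean has probability at most $2e^{-2s^2/N}$~\cite{hoeffding}. So $f$ and $f_0$ differ on the fixed query with probability $e^{-\Omega(k)}$.

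Fix the random bits of the algorithm, and run it on $f_0$. Since $n=\Theta(k^3)$, a union bound shows that for small enough $c$, all its queries have the same answers under $f$ with probability $1-o(1)$. It then selects the same $A_1$ under $f$. The set selected under $f_0$ is independent of the labels. As $p>1-\rho$, it contains $m$ weak elements with probability $1-o(1)$.

\paragraph*{The attack}
At step 1, the attacker leaves an $m$-set $R\subseteq A_1$, consisting of weak elements if possible. At step 2, it leaves $\pi(R)\cup Z$. The resulting value is always $O(m)$.

Suppose $R$ is weak. We have $\partial_xG(x,0)\leq1$ everywhere, and $\partial_xG(x,0)\leq\phi'((x-\delta)/p)$ for $x\geq\delta$. Hence $g_1(R)=G(m,0)\leq\delta+\theta m$. Taking $Y=R$ in~\eqref{eq:g2} gives $g_3(R\cup\pi(R))\leq(\theta+4\eta)m$. Therefore
\[
f(R_{1:2})\leq\kappa(\theta+4\eta)m+(1-\kappa)(1+\theta+2\eta)m+1\leq(1+\theta-\kappa+4\eta)m+1 .
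\]
Average over the instances with at least $k$ special elements. By~\eqref{eq:opt}, one of them has
\[
\frac{\mathbb E[f(R_{1:2})]}{f^\star}\leq\frac{1+\theta-\kappa+4\eta}{(1-3\eta)(1+\theta)}+o(1).
\]
As $q\to\rho$, we have $\theta\to(1-e^{-u})/u$, so $1/(1+\theta)\to\lgam(\rho)$. Choosing $q$ close to $\rho$, $\eta$ small, and then $k$ large proves the theorem. \hfill$\blacksquare$

\section*{Appendix E: Proof of Corollary~\ref{cor:gap}}

The interval follows from Proposition~\ref{prop:time} and Theorems~\ref{th:main} and~\ref{th:hard}. Write $1/\lgam=1+\psi(u)$, where $\psi(u)=\int_0^1e^{-us}\,ds$ satisfies $-1/2\leq\psi'<0$.

For $u\leq1/3$, the ratio $\gamma/\lgam=(1+u)(1+\psi)/2$ is increasing. For $1/3\leq u\leq1$, it equals $2(1+\psi)/3$ and is decreasing. Its value at $u=1/3$ is $8/3-2e^{-1/3}<1.24$. For $u\geq1$,
\[
\frac{\gamma}{\lgam}=1+\frac{1-(1+u)e^{-u}}{u(u+2)} .
\]
At $u=1$, the numerator is below $0.3$ and the denominator is $3$. For $u\geq1$, their derivatives are $ue^{-u}<0.4$ and $2u+2\geq4$. So the fraction is at most $0.1$, proving item 1.

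Item 2 holds because $\gamma$ and $\lgam$ both tend to $1/2$. Item 3 follows from $\lgam\geq u/(1+u)=\rho$ and $1/(2-\rho)-\rho=(1-\rho)^2/(2-\rho)$. \hfill$\blacksquare$

\section*{Appendix F: Proof of Proposition~\ref{prop:ram}}

Let $M_v$ be the largest marginal of $v$. Then $f(X)\leq M(X)$, and $f(v\mid X)\geq(1-c_f)M_v$ for $v\notin X$. If $f$ is submodular, then $M_v=f(v)$ and $c_f=\kappa_f$. Put $\nu=1-\kappa_f$ in the submodular case, and $\nu=(1-c_f)^2$ in the general case.

Against an optimal defender, remove at step $t$ a set of $\beta_t$ elements that includes every bait of \ram{} this defender selected. The survivors $P_t$ contain no bait, and $f^\star\leq M(P_{1:T})$.

Fix $t$, let $m=\alpha_t-\beta_t$, and let $s_1,\ldots,s_m$ be the greedy picks of \ram. Index $P_t=\{p_1,\ldots,p_m\}$ so that elements common to both lists have the same index. Then $p_i$ was available when $s_i$ was picked, so
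\[
f(s_i\mid R_{1:t-1}\cup\{s_1,\ldots,s_{i-1}\})\geq(1-c_f)M_{p_i}.
\]
Add $R_t$ to $R_{1:t-1}$ one element at a time, starting with the surviving $s_i$ in order. Each surviving $s_i$ contributes at least $\nu M_{p_i}$, by submodularity in the first case and by the definition of $c_f$ in the second.

Since $|B_t|\leq\beta_t$, each removed $s_i$ can be matched to a distinct surviving bait $b$. This bait contributes at least $(1-c_f)f(b)\geq(1-c_f)f(p_i)\geq\nu M_{p_i}$. Hence $f(R_t\mid R_{1:t-1})\geq\nu M(P_t)$. Summing over $t$ gives $f(R_{1:T})\geq\nu f^\star$. \hfill$\blacksquare$

\end{document}
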